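# Parameter drift and sharp update counts in event-triggered adaptive control of single-master multi-slave teleoperation systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event-triggered adaptive controller of Li, Li, Liu, Dong and Johansson synchronizes single-master multi-slave teleoperation systems under the Try-Once-Discard protocol, but its exponentially decaying threshold gives no uniform lower bound on the inter-event times. This paper studies how far the controller can be improved by using an arbitrary nonincreasing log-convex threshold $\mu$. The worst case is taken over manipulators, initial data, transmission instants and bounded square-integrable forces. If $\mu$ is not square integrable, we construct an eventually force-free motion on which a parameter estimate grows like $(\int_0^t\mu^2)^{1/3}$ and the inter-event times shrink at the reciprocal rate. For a constant threshold, no force is needed. If $\mu$ is square integrable and an explicit damping condition holds, we prove synchronization and matching bounds on the number of torque updates. No threshold in the class guarantees a bounded average update rate. Under the damping condition, bounded estimates and $O(B(T))$ updates by time $T$, with $B$ nondecreasing, can be guaranteed if and only if $\int_1^\infty TB(T)^{-2}dT<\infty$. With bounded estimates, the exponential worst-case count of the original design can therefore be reduced to $T\ln^cT$ for every $c>1/2$, but not to $T\sqrt{\ln T}$.

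## I. Introduction

In single-master multi-slave (SMMS) teleoperation, one operator guides several remote manipulators over a shared network. Access to the network is often decided by the Try-Once-Discard (TOD) protocol, which serves the slave with the largest transmission error [2], [3]. Event triggering saves further resources by holding each torque until an error reaches a threshold.

Li et al. [1] combined these mechanisms with adaptive control of uncertain manipulators. Their threshold contains the term $\epsilon\exp(-\nu t)$. Under linear matrix inequality (LMI) conditions, their Theorem 1 gives bounded estimates, synchronization and absence of Zeno behavior for bounded square-integrable forces. Their lower bound on the inter-event times vanishes as $t\to\infty$, and a uniform bound is left open in [1, Remark 2 and Section IV].

Earlier work suggests replacing the exponential by a function that decays slowly or not at all. A positive offset gives a uniform inter-event time in average consensus [4], and $\mathcal L_p$ thresholds exclude Zeno behavior in consensus problems [5]. The role of an absolute threshold in separating events under disturbances was analyzed in [6]. Recently, a constant threshold was shown to give a uniform inter-event time in funnel control of unknown systems [7]. None of these controllers estimates parameters.

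In adaptive control, disturbances and unmodeled dynamics are classical causes of parameter drift [8]. Event-triggered designs with nonvanishing thresholds therefore often include leakage [9], and drift has been reported in simulations with time-varying parameters [10]. It is also known that a growing adaptive gain calls for faster sampling [11]. To our knowledge, these works do not decide for which thresholds the triggering error itself causes drift, or how many updates are needed to avoid it.

We answer both questions for the controller of [1] with nonincreasing log-convex thresholds. The mechanism is as follows. Holding the torque produces a small velocity oscillation. This oscillation enters both factors of the adaptation law, which integrates its square. The inertia estimate multiplies a velocity in the control law, so its growth raises the feedback gain and speeds up the oscillation. Our contributions are the following.

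- For square-integrable thresholds and under a damping condition, we prove synchronization and determine the worst-case growth of the number of updates (Theorem 1).
- For every other threshold in the class and all admissible gains, we construct initial data and transmission instants for which an estimate diverges in eventually free motion, and we find its exact asymptotics (Theorem 2).
- We deduce that no threshold in the class solves the problem left open in [1]. Under the damping condition, an integral test characterizes the update counts attainable with bounded estimates (Theorem 3).
- We show that large estimates do not require tuned data. For identical, sufficiently damped one-joint manipulators with a nonvanishing threshold and a fast enough network, every free motion reaches a prescribed estimate size unless all torques become exactly zero (Theorem 4).

*Notations.* We write $\mathcal L=\mathcal L_2\cap\mathcal L_\infty$ for signals on $[0,\infty)$, with norm $\|\cdot\|_2+\|\cdot\|_\infty$. The $\mathcal L_2$ norm on $[0,T]$ is $\|\cdot\|_T$. In proofs, $c$ denotes positive constants that may change from line to line. The relation $a\sim b$ means $a/b\to1$.

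## II. Preliminaries and problem formulation

### A. Dynamic models

For $z\in\mathcal M=\{m,s1,\dots,sN\}$, manipulator $z$ obeys
$$M_z(q_z)\ddot q_z+C_z(q_z,\dot q_z)\dot q_z+G_z(q_z)=f_z+\tau_z,\tag{1}$$
where $q_z\in\mathbb R^n$, $f_z$ is the external force and $\tau_z$ is the control torque. The constant formation offsets are subtracted from the slave coordinates, so synchronization means $q_m-q_{si}\to0$. We assume the usual properties.

- **P1.** $M_z$ is symmetric, bounded and uniformly positive definite.
- **P2.** $\dot M_z=C_z+C_z^T$ and $|C_z(q,\dot q)|\le c|\dot q|$.
- **P3.** $M_za+C_zb-G_z=Y_z(q,\dot q,a,b)\theta_z$ with $\theta_z$ constant. The regressor is bounded and Lipschitz on every set on which $\dot q,a,b$ are bounded.

All our examples use the *rotor*, for which $n=1$, $M_z=\theta_z=1$, $C_z=G_z=0$ and $Y_z(q,\dot q,a,b)=a$.

### B. Data transmission and virtual systems

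Data are sent at instants $0=s_0<s_1<\cdots$. At $s_j$ the master's hold $\bar x_m$ is set to its virtual position $x_m(s_j)$. Given weights $Q_i>0$, the TOD protocol selects a slave that maximizes $|\sqrt{Q_i}(\hat x_{si}-x_{si})|$ and sets its hold $\hat x_{si}$ to $x_{si}(s_j)$. The other holds keep their values. We regard the initial contents of the holds, which are fixed in [1], as part of the initial data.

**Assumption 1.** The instants satisfy $s_{j+1}-s_j\le h$ and $s_j\to\infty$. The delays $T_m,T_s$ are measurable with values in $[0,d]$.

The virtual systems of [1] are
$$\ddot x_z=-\alpha_z\dot x_z+\kappa_ze_z-\beta_z(x_z-w_z),\qquad e_z=q_z-x_z,\tag{2}$$
where $w_m=\frac1N\sum_i\hat x_{si}(t-T_s)$ and $w_{si}=\bar x_m(t-T_m)$. Let $r_z=\dot q_z+\lambda_ze_z$. All gains are positive.

For stacked vectors we use the inner product $\langle a,b\rangle=a_m^Tb_m+\frac1N\sum_ia_{si}^Tb_{si}$ and its norm. Define
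$$(Lx)_m=x_m-\tfrac1N\textstyle\sum_ix_{si},\qquad (Lx)_{si}=x_{si}-x_m .$$
The operator $L$ is self-adjoint and positive semidefinite. With diagonal gain matrices and the network error $D=w-x+Lx$, we have
$$\ddot x+\alpha\dot x+\beta Lx=\kappa e+\beta D,\qquad \dot e=r-\lambda e-\dot x.\tag{3}$$
Let $\overline Q$ and $\underline Q$ be the largest and smallest eigenvalues among all $Q_i$, and put
$$\Lambda=(\overline Q/\underline Q)^{1/2},\qquad \ell=(1+\Lambda)(h+d)+2N\Lambda h .$$

**Lemma 1.** *The following claims hold.*

1. *$|D(t)|\le D_0(t)+\int_0^tH(t-s)|\dot x(s)|ds$, where $H\ge0$ is bounded, $\int_0^\infty H=\ell$, and $D_0$ is bounded and decays exponentially.*
2. *The vector $\chi=(e,\dot x,Lx)$ is the state of an exponentially stable linear system with inputs $r,D$. This system depends only on the gains, $n$ and $N$.*

*Proof.* Let $W_j^2=\frac1N\sum_i|\sqrt{Q_i}(\hat x_{si}-x_{si})|^2$ just after the transmission at $s_j$. As in [3], removing the largest term multiplies this sum by at most $1-1/N$. Hence
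$$W_{j+1}\le\exp\big(-\tfrac1{2N}\big)\Big(W_j+\overline Q^{1/2}\int_{s_j}^{s_{j+1}}|\dot x|\Big),$$
and Assumption 1 gives
$$W_j\le \exp\big(-\tfrac{s_j}{2Nh}\big)W_0+\overline Q^{1/2}\int_0^{s_j}\exp\big(-\tfrac{s_j-s}{2Nh}\big)|\dot x(s)|ds .$$
For $t\ge h+d$ we have $|D(t)|\le\int_{t-h-d}^t|\dot x|+\underline Q^{-1/2}W_j$ for some $s_j\in[t-h-d,t]$. Claim 1 follows with
$$H(s)=\mathbf 1_{[0,h+d]}(s)+\Lambda\min\big\{1,\exp\big(-\tfrac{s-h-d}{2Nh}\big)\big\},$$
the interval $[0,h+d]$ being absorbed in $D_0$.

The function $U=\frac12\big(\langle\beta^{-1}\dot x,\dot x\rangle+\langle Lx,x\rangle+\langle\beta^{-1}\kappa e,e\rangle\big)$ is positive definite in $\chi$, and
$$\dot U=-\langle\beta^{-1}\alpha\dot x,\dot x\rangle-\langle\beta^{-1}\kappa\lambda e,e\rangle+\langle D,\dot x\rangle+\langle\beta^{-1}\kappa e,r\rangle.\tag{4}$$
For $r=D=0$, LaSalle's principle gives Claim 2. ∎

### C. Problem formulation

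Write $Y_z=Y_z(q_z,\dot q_z,\lambda_z\dot e_z,\lambda_ze_z)$. The controller of [1] is
$$u_z=-\kappa_zr_z-Y_z\hat\theta_z,\qquad \dot{\hat\theta}_z=\Gamma_zY_z^Tr_z,\qquad \tau_z=u_z(t_k^z)\ \text{ on }[t_k^z,t_{k+1}^z),\tag{5}$$
with $\Gamma_z>0$ and $t_0^z=0$. Let $\rho_z$ and $\varepsilon_z$ be the changes of $Y_z\hat\theta_z$ and $r_z$ since $t_k^z$. The next event is the first time at which
$$\iota_z:=|\rho_z|+\kappa_z|\varepsilon_z|-\tfrac{\gamma_z}2|r_z|-\mu(t)\ge0.\tag{6}$$
We call the gains admissible if $\gamma_z>0$ and $\bar\kappa_z:=\kappa_z-\gamma_z/2>0$, and we assume this throughout. In [1], $\gamma_z<\kappa_z$ and $\mu(t)=\epsilon\exp(-\nu t)$.

**Definition 1.** A *threshold* is a positive $C^1$ function $\mu$ on $[0,\infty)$ whose decay rate $\delta=-\dot\mu/\mu$ is nonnegative and nonincreasing. We write $\nu=\delta(0)$.

Thus a threshold is nonincreasing and log-convex. The class contains constants, decaying exponentials and the powers $(1+t)^{-p}$, and it is closed under sums and products.

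Let $\tilde\theta_z=\theta_z-\hat\theta_z$. From (1), (5) and (6),
$$M_z\dot r_z+C_zr_z+\kappa_zr_z=Y_z\tilde\theta_z+f_z+\tau_z-u_z,\qquad |\tau_z-u_z|\le\tfrac{\gamma_z}2|r_z|+\mu.\tag{7}$$
The function $\mathcal V_z=\frac12r_z^TM_zr_z+\frac12\tilde\theta_z^T\Gamma_z^{-1}\tilde\theta_z$ of [1], [12] therefore satisfies
$$\dot{\mathcal V}_z\le-\bar\kappa_z|r_z|^2+|r_z|(|f_z|+\mu).\tag{8}$$
For bounded forces, (8), (3) and Gronwall's inequality bound all states on bounded time intervals. On such intervals $r_z$ and $Y_z\hat\theta_z$ are Lipschitz and $\mu$ is bounded away from zero. Hence events do not accumulate, and trajectories exist for all $t\ge0$.

A *motion* is any trajectory of (1), (2), (5), (6) for manipulators satisfying P1–P3, transmissions satisfying Assumption 1, and forces in $\mathcal L$. It is *free* if all forces vanish. Let $\mathcal N(T)$ be the total number of torque updates in $(0,T]$. A uniform lower bound on the inter-event times would imply $\mathcal N(T)=O(T)$. We ask which bounds on $\mathcal N(T)$ a threshold can guarantee on all motions, even when the constants may depend on the motion.

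Our upper bounds use the damping condition
$$\ell<\min_z\alpha_z/\beta_z,\tag{9}$$
which can be met on any network by increasing the $\alpha_z$. The examples of Theorems 1 and 2 do not need it. They exist for all admissible gains, including those that satisfy the LMIs of [1].

## III. Main results

### A. Square-integrable thresholds

We first describe a family of motions on which the network has no effect. Suppose that all manipulators are rotors, the holds contain zero, and the unforced slaves and their virtual systems rest at zero. If $x_m(s_j)=0$ for all $j$, then $w\equiv0$ and the slaves stay at rest, whatever the delays and weights. We call such a motion *silent*.

For a silent motion, drop the index $m$ and put $v=\dot e$, $K=\kappa+\lambda\hat\theta$ and $g=\Gamma\lambda^2$. The master obeys
$$\begin{gathered}\ddot x+\alpha\dot x+\beta x=\kappa e,\qquad \dot v+\ddot x=\tau+f,\qquad \dot K=gvr,\\ r=v+\lambda e+\dot x,\qquad Y\hat\theta=(K-\kappa)v.\end{gathered}\tag{10}$$
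Conversely, a solution of (5), (6), (10) with $f\in\mathcal L$ gives a silent motion if
$$x(0)=0\ \text{ and }\ x\text{ has a zero in every closed interval of length }h/2.\tag{11}$$
Indeed, one takes $s_{j+1}$ to be a zero in $[s_j+h/2,s_j+h]$. Moreover, every $C^3$ and piecewise $C^4$ function $x$ solves these equations for some locally bounded force. The function $x$ and one value of $K$ determine, in turn, $e$, $K$, the events, $\tau$ and $f$.

**Theorem 1.** *Let $\mu\in\mathcal L_2$ be a threshold. The following claims hold.*

1. *Under (9), on every motion $\hat\theta_z$ and $\tau_z$ are bounded, the signals $\dot q_z,\dot x_z,e_z,q_m-q_{si}$ tend to zero, and there is a nonnegative $\phi\in\mathcal L$ such that*
$$\mathcal N(T)\le\int_0^T\frac{\phi(t)}{\mu(t)}dt\qquad\text{for all }T.$$
2. *For all admissible gains and every nonnegative $\phi\in\mathcal L$, there is a silent motion starting from rest such that*
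$$\mathcal N(T)\ge\int_0^T\frac{\phi(t)}{\mu(t)}dt-1\qquad\text{for all }T.$$

*Proof.* By (8) and (7), $\hat\theta_z$ is bounded and $r_z,\tau_z-u_z\in\mathcal L$. Integrating (4) and using Lemma 1 with Young's convolution inequality, we obtain
$$\big(\min_z\alpha_z/\beta_z-\ell\big)\|\dot x\|_T^2\le U(0)+\|D_0\|_2\|\dot x\|_T+c\|r\|_2^2 .$$
Thus $\dot x\in\mathcal L_2$. Lemma 1 then gives $D\in\mathcal L$, $\chi\in\mathcal L$ and $\chi\to0$. It follows that $\dot q,\dot e,\ddot x\in\mathcal L$, so $Y_z$, $\tau_z$ and $\dot r_z$ are bounded. Barbalat's lemma gives $r_z\to0$, which proves the stated limits.

To count events, we show that $\pi_z=Y_z\tilde\theta_z$ belongs to $\mathcal L$. By (7) and P2,
$$\tfrac{d}{dt}(M_zr_z)=\pi_z+\psi_0,\qquad \psi_0=C_z^Tr_z-\kappa_zr_z+f_z+\tau_z-u_z\in\mathcal L.$$
Since $\ddot q_z=\dot r_z-\lambda_z\dot e_z$ and $\ddot e_z=\ddot q_z-\ddot x_z$, property P3 gives
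$$|\dot r_z|+|\dot Y_z|+|\dot\pi_z|\le c|\pi_z|+\psi$$
almost everywhere, for some $\psi\in\mathcal L$. Integration by parts yields
$$\|\pi_z\|_T^2=\big[\pi_z^TM_zr_z\big]_0^T-\int_0^T\big(\dot\pi_z^TM_zr_z+\pi_z^T\psi_0\big)\le c+c\|\pi_z\|_T .$$
Hence $\pi_z\in\mathcal L$, and so $\phi_z:=|\frac d{dt}(Y_z\hat\theta_z)|+\kappa_z|\dot r_z|\in\mathcal L$.

By (6), the integral of $\phi_z$ over $[t_k^z,t_{k+1}^z]$ is at least $\mu(t_{k+1}^z)$. If this interval has length at most one, then $\mu\le\exp(\nu)\mu(t_{k+1}^z)$ on it. Whatever its length, the integral of $(\mu+\exp(\nu)\phi_z)/\mu$ over it is therefore at least one. Summing over $k$ and $z$ proves Claim 1.

For Claim 2, replace $\phi$ by $\phi+\mu/\epsilon_0$, where $\epsilon_0\le\min\{1,h/2\}$ is small. Define $\vartheta_j\to\infty$ by $\int_0^{\vartheta_j}\phi/\mu=j$. The lengths $l_j=\vartheta_{j+1}-\vartheta_j$ are at most $\epsilon_0$, and
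$$\frac{\mu(\vartheta_j)}{l_j}\le\frac{\exp(\nu)}{l_j}\int_{\vartheta_j}^{\vartheta_{j+1}}\phi.\tag{12}$$
Fix a smooth $\Omega$ with compact support in $(0,1)$ and $\max\Omega'''=1$. On $[\vartheta_j,\vartheta_{j+1}]$ prescribe
$$x(t)=\frac{3\kappa}{\bar\kappa}\,\mu(\vartheta_j)\,l_j^3\,\Omega\Big(\frac{t-\vartheta_j}{l_j}\Big).$$
Then (11) holds. By (10), both $v$ and $r$ have the form $3\bar\kappa^{-1}\mu(\vartheta_j)(\Omega'''+O(\epsilon_0))$, and $\ddot q=O(\mu(\vartheta_j)/l_j)$. Thus $vr=O(\mu^2)$ is integrable, $K$ is bounded, and $u,\tau=O(\mu)$. By (12) and Jensen's inequality, $f=\ddot q-\tau\in\mathcal L$.

Suppose that $(\vartheta_j,\vartheta_{j+1}]$ contains no event. The stored value $\bar r$ of $r$ then satisfies $\kappa|r-\bar r|\le\frac\gamma2|r|+\mu(\vartheta_j)$ on this interval. Since $r(\vartheta_{j+1})=0$, we get $\kappa|\bar r|\le\mu(\vartheta_j)$, and hence $\bar\kappa|r|\le2\mu(\vartheta_j)$ throughout. For small $\epsilon_0$ this fails where $\Omega'''=1$. So every interval contains an event. ∎

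**Remark 1.** For the threshold of [1], the choice $\phi=1/(1+t)$ gives a motion with $\mathcal N(T)\ge c\exp(\nu T)/T$ for large $T$. The loss of event separation noted in [1, Remark 2] thus actually occurs.

### B. Thresholds that are not square integrable

We now study (10) with $f=0$ and large $K$. In this subsection the constants in $O(\cdot)$ depend only on the gains, $\mu(0)$ and $\nu$, unless stated otherwise.

At an event $t_k$ put $\eta_k=1/K(t_k)$, $\mu_k=\mu(t_k)$ and $a_k=g\mu_k^2$. Introduce the scaled state
$$\xi(\sigma)=(V,E,P,X)(\sigma)=\frac{(-1)^k}{\eta_k\mu_k}\,(v,e,\dot x,x)(t_k+\eta_k\sigma),$$
and let $\xi_k=\xi(0)$. Write $R=V+\lambda E+P$ and $F=\kappa E-\alpha P-\beta X$. We omit $k$ from $\eta_k,a_k$ and denote the values of $V,R$ at $\sigma=0$ by $V_0,R_0$. Until the next event,
$$V'=-V_0-\eta\kappa(R_0-V_0)-\eta F,\qquad E'=\eta V,\qquad P'=\eta F,\qquad X'=\eta P,\tag{13}$$
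$$\eta K=1+\eta^4aJ(\sigma),\qquad J(\sigma)=\int_0^\sigma VR.\tag{14}$$
The triggering function becomes
$$\frac{\iota}{\mu_k}=\big|(1-\eta\kappa)(V-V_0)+\eta^4aJV\big|+\eta\kappa|R-R_0|-\frac{\eta\gamma}2|R|-\frac{\mu(t_k+\eta\sigma)}{\mu_k}.\tag{15}$$
The point $\xi^\circ=(-\frac12,0,0,0)$ represents a torque that alternates between $\mu/2$ and $-\mu/2$. The next lemma describes the map from one event to the next near this point.

**Lemma 2.** *There is a smooth map $\Psi(\xi,\eta,a,\varsigma)$, defined for $(\xi,\eta,\varsigma)$ near $(\xi^\circ,0,0)$ and $0\le a\le g\mu(0)^2$, with the following properties.*

1. *If $\eta_k>0$ and $\Delta_k=\eta_k+|\xi_k-\xi^\circ|$ is small, the next event occurs at $t_{k+1}=t_k+\eta_kS_k$ and depends continuously on $(t_k,\eta_k,\xi_k)$. Moreover $S_k=2+O(\Delta_k)$, $J(S_k)=\frac16+O(\Delta_k)$, and*
$$\xi_{k+1}=\Psi(\xi_k,\eta_k,a_k,\varsigma_k),\qquad \varsigma_k:=1-\mu_{k+1}/\mu_k\in[0,3\eta_k\delta(t_k)].$$
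2. *$\partial_\xi\Psi(\xi,\eta,a,0)=-I-\eta A+O(\eta^2+\eta|\xi-\xi^\circ|)$. The constant matrix $A$ has one positive eigenvalue and three with negative real part, and the hyperplane $X=0$ is not $A$-invariant.*
3. *The map $\Psi(\cdot,\eta,a,0)$ has a fixed point $\xi^*(\eta,a)=\xi^\circ+O(\eta)$, smooth in $(\eta,a)$. The solution of (13) starting at $\xi^*$ satisfies*
$$E(0),P(0)=O(\eta^2),\qquad X(0)=O(\eta^4),\qquad X(1)=\tfrac{5\kappa}{48}\eta^3+O(\eta^4).$$

*Proof.* On $[0,3]$, both $V$ and $R$ equal $(\sigma-1)/2+O(\Delta_k)$ in the $C^1$ norm. So (15) equals $\sigma/2-1+O(\Delta_k)$, which is negative on $[0,3/2]$ and positive at $3$. On $[3/2,3]$, the three expressions inside absolute values are positive. There (15) equals $\Theta(\sigma)-\mu(t_k+\eta\sigma)/\mu_k$, where
$$\Theta=(1-\eta\kappa)(V-V_0)+\eta^4aJV+\eta\kappa(R-R_0)-\tfrac{\eta\gamma}2R .$$
Since $\Theta'=\frac12+O(\Delta_k)$ and $\mu$ is nonincreasing, (15) is strictly increasing there. Its unique zero $S_k$ depends continuously on the data.

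By the implicit function theorem, the equation $\Theta(S)=1-\varsigma$ has a smooth solution $S(\xi(0),\eta,a,\varsigma)$ near $2$. Define
$$\Psi=-\frac{1+\eta^4aJ(S)}{1-\varsigma}\,\xi(S).\tag{16}$$
Claim 1 follows from (14) and $\int_0^2(\sigma-1)^2/4\,d\sigma=1/6$.

Now let $\varsigma=0$. Since $R-V$ changes by $O(\eta)$, we have $\Theta=V-V_0-\frac{\eta\gamma}2R+O(\eta^2)$. Hence $S=-1/V_0+O(\eta)$ and $V(S)=V_0+1+\frac{\eta\gamma}2(R_0+1)+O(\eta^2)$. Integrating the other equations of (13), and writing $\xi=(V,E,P,X)$ for the initial point, we find
$$\Psi=2\xi^\circ-\xi-\eta\Big(\frac\gamma2(R+1),\,-\frac{V+1/2}{V},\,-\frac FV,\,-\frac PV\Big)+O(\eta^2).$$
This expansion may be differentiated because $\Psi$ is smooth. It gives the formula in Claim 2 with
$$A(V,E,P,X)=\big(\tfrac\gamma2R,\ 2V,\ 2F,\ 2P\big).$$
The last component shows that $X=0$ is not invariant. The characteristic polynomial of $A/2$ is
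$$\big(p^2-\tfrac\gamma4p-\tfrac{\gamma\lambda}4\big)\mathcal D(p)-\tfrac{\gamma\kappa}4p,\qquad \mathcal D(p)=p^2+\alpha p+\beta .$$
At $p=\mathrm i\omega$, its quotient by $\mathcal D$ has real part
$$-\omega^2-\frac{\gamma\lambda}4-\frac{\gamma\kappa\alpha\omega^2}{4|\mathcal D(\mathrm i\omega)|^2}<0 .$$
So no root crosses the imaginary axis when $\kappa$ is decreased to zero in this polynomial. At $\kappa=0$, exactly one root lies in the right half-plane. This proves Claim 2.

Since $\partial_\xi\Psi=-I$ at $\eta=0$, the implicit function theorem gives $\xi^*$. Along the solution starting there, $V=(\sigma-1)/2+O(\eta)$ and $S=2+O(\eta)$. By (16), each component $Z$ of $\xi$ satisfies
$$Z(0)=-\big(\tfrac12+O(\eta^4)\big)\int_0^SZ'.\tag{17}$$
In particular, $\max|Z|\le c\max|Z'|$ on $[0,S]$. With (13), this gives $E=O(\eta)$ and then $P,X=O(\eta^2)$. Integrating (13) successively, with the constants fixed by (17), we obtain
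$$\begin{aligned}E&=\tfrac{\eta}4(\sigma^2-2\sigma)+O(\eta^2),\\ P&=\tfrac{\kappa\eta^2}{12}(\sigma^3-3\sigma^2+2)+O(\eta^3),\\ X&=\tfrac{\kappa\eta^3}{48}(\sigma^4-4\sigma^3+8\sigma)+O(\eta^4).\end{aligned}$$
Claim 3 follows. ∎

**Theorem 2.** *Let $\mu\notin\mathcal L_2$ be a threshold. For all admissible gains and all $N,h,d,Q_i$, there is a silent motion, with suitably chosen initial data and transmission instants, for which the following claims hold.*

1. *The force $f_m$ is bounded and has compact support. If $\mu$ is constant, the motion is free.*
2. *The master's estimate and event times satisfy*
$$\hat\theta_m(t)\sim\Big(\frac{\Gamma_m}{4\lambda_m}\int_0^t\mu^2\Big)^{1/3}\to\infty,\qquad t_{k+1}^m-t_k^m\sim\frac2{\lambda_m\hat\theta_m(t_k^m)}\to0 .$$

*Proof.* We first construct a force-free solution that starts with an event at some time $t_0\ge0$, and then connect it to time zero. The constants are chosen in the following order: small $\epsilon_1$ and $\epsilon_2$, then small $\eta_0$, then $t_0$.

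*Step 1: the oscillation can be sustained.* Split $\zeta\in\mathbb R^4$ into its unstable coordinate $\zeta^u\in\mathbb R$ and its stable part $\zeta^s$ with respect to $A$. Choose $\omega>0$ and a Euclidean norm on the stable subspace such that the positive eigenvalue is at least $2\omega$ and $|(I+\eta A)\zeta^s|\le(1-2\omega\eta)|\zeta^s|$ for small $\eta>0$.

The hyperplane $X=0$ is not the stable subspace, so it contains a vector $\zeta^\sharp$ with unstable coordinate $1$. After rescaling the stable norm, we may assume that the stable part of $\zeta^\sharp$ has norm at most $1/4$. Put
$$\|\zeta\|=\max\{|\zeta^u|,|\zeta^s|\},\qquad \zeta_k=\xi_k-\xi^*(\eta_k,a_k),\qquad b_k=\epsilon_1\eta_k^3 .$$

Suppose that $\|\zeta_j\|\le b_j$ for all $j\le k$. By Lemma 2 and (14), the $\eta_j$ decrease, $\eta_{j+1}=\eta_j(1-O(\eta_j^4))$, and
$$\eta_{j+1}^{-3}-\eta_j^{-3}=\Big(\frac g4+O(\eta_j)\Big)\int_{t_j}^{t_{j+1}}\mu^2.\tag{18}$$
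Since $\delta$ is nonincreasing and $\delta\mu^2=-\frac12\frac d{dt}\mu^2$, it follows that
$$\delta(t_k)\eta_k^{-3}\le\delta(t_0)\eta_0^{-3}+g\int_{t_0}^{t_k}\delta\mu^2\le\delta(t_0)\eta_0^{-3}+\frac g2\big(\mu(t_0)^2-\mu(\infty)^2\big).\tag{19}$$
We have $\delta\to0$, because otherwise $\mu$ would decay exponentially. We can therefore choose $t_0\ge1$ so that the right side of (19) is at most $\eta_0$. If $\mu$ is constant, that side is zero and we take $t_0=0$ instead.

We also have $|a_{k+1}-a_k|=O(\varsigma_k)$. Lemma 2 and the smoothness of $\xi^*$ now give $\zeta_{k+1}=-(I+\eta_kA)\zeta_k+o_k$, where
$$\|o_k\|\le c\eta_k\big[(\eta_k+b_k)b_k+\eta_k^4+\delta(t_k)\big]\le c\eta_0\eta_k^4\le\omega\eta_kb_k$$
for small $\eta_0$. Since $(1-\omega\eta_k)b_k\le b_{k+1}\le b_k$, we conclude that
$$|\zeta_{k+1}^s|\le b_{k+1},\qquad \zeta_k^u=\pm b_k\ \Longrightarrow\ \mp\zeta_{k+1}^u>b_{k+1}.\tag{20}$$

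We apply a one-dimensional shooting argument of Ważewski type [14]. Take $\xi^*(\eta_0,a_0)$, replace its last component by zero, and add $\varpi\zeta^\sharp$ with $|\varpi|\le2b_0$. Use the result as $\xi_0$, so that $x(t_0)=0$. The deleted component is $O(\eta_0^4)$. Hence $|\zeta_0^s|\le b_0$, and there is a compact interval $\mathcal I_0$ of values of $\varpi$ that $\zeta_0^u/b_0$ maps onto $[-1,1]$.

Suppose that $\|\zeta_j\|\le b_j$ for $j\le k$ on a compact interval $\mathcal I_k$, and that $\zeta_k^u/b_k$ maps $\mathcal I_k$ onto $[-1,1]$. By (20), the continuous function $\zeta_{k+1}^u/b_{k+1}$ takes values above $1$ and below $-1$ on $\mathcal I_k$. It therefore maps some compact subinterval $\mathcal I_{k+1}$ onto $[-1,1]$. Any point of $\bigcap_k\mathcal I_k$ gives a solution with $\|\zeta_k\|\le b_k$ for all $k$.

*Step 2: asymptotics and zeros.* If the $t_k$ were bounded, (18) would bound $\eta_k$ away from zero, contradicting $t_{k+1}-t_k\ge\eta_k$. Thus $t_k\to\infty$. Since $\mu\notin\mathcal L_2$, (18) gives first $\eta_k\to0$ and then
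$$K(t_k)^3\sim\frac g4\int_0^{t_k}\mu^2 .$$
Between events, $K$ varies by $O(\eta_k^3)$, and $S_k\to2$. This proves the asymptotics in Claim 2.

By Claim 3 of Lemma 2, on the $k$th interval
$$X(1)=\big(\tfrac{5\kappa}{48}+O(\epsilon_1+\eta_k)\big)\eta_k^3,$$
which is positive for small $\epsilon_1$ and $\eta_0$. So $x(t_k+\eta_k)$ has sign $(-1)^k$, and the gaps between zeros of $x$ on $[t_0,\infty)$ are $O(\eta_0)$. For constant $\mu$, this gives (11) and finishes the proof.

*Step 3: connection to time zero.* Let $\mu$ be nonconstant. Put $\eta=\eta_0$ and $K_0=1/\eta$, and recall that $\mu_0=\mu(t_0)$. On $[0,t_0]$ we prescribe $x(t)=\kappa\mu_0\eta^4y(t/\eta)$. Dividing the state by $\eta\mu_0$ as before, we get
$$\begin{aligned}X&=\kappa\eta^3y,&E&=\eta y''+\alpha\eta^2y'+\beta\eta^3y,\\ P&=\kappa\eta^2y',&V&=y'''+\alpha\eta y''+\beta\eta^2y'.\end{aligned}$$
The state $\xi_0$ required at $t_0$ therefore corresponds to
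$$y=0,\qquad y',y''=O(1),\qquad y'''=-\tfrac12+O(\eta).\tag{21}$$

For a trial value $\hat K\in[K_0-1,K_0+1]$, define the state at time zero from $\xi_0$ as follows. Keep $X$ and $P$, multiply $V$ by $(K_0-\kappa)/(\hat K-\kappa)$, and change $E$ so that $R$ is unchanged. Both changes are $O(\eta)$, so (21) also holds at time zero. If $K(0)=\hat K$, then $r$ and $(K-\kappa)v$ have the same values at $0$ as at $t_0$.

Choose a smooth, compactly supported $\Phi:\mathbb R\to[0,1]$ that equals $1$ near zero and satisfies $|\Phi^{(j)}(\sigma)|\le\epsilon_2(1+|\sigma|)^{-j}$ for $j=1,2,3$. A fixed cutoff composed with a small multiple of $\ln(1+\sigma^2)$ has these properties. Let $\Pi_0,\Pi_1$ be the cubic Taylor polynomials given by the two sets of end data, and put
$$y(\sigma)=(\Pi_0\Phi)(\sigma)+(\Pi_1\Phi)(\sigma-t_0/\eta).$$
By Leibniz's rule, $(\Pi_i\Phi)'''=\Pi_i'''\Phi+O(\epsilon_2)$. Fix a small $\epsilon_2$. The constants below may depend on it.

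For small $\eta$, the two terms have disjoint supports, each of duration $O(\eta)$ in $t$. Thus (11) holds, $V\in[-\frac58,\frac18]$ and $R=V+O(\eta)$. Integrating $\dot K=gvr$ backward from $K(t_0)=K_0$ gives $K=K_0+O(\eta^3)$ on $[0,t_0]$. So $\hat K\mapsto K(0)$ maps $[K_0-1,K_0+1]$ continuously into itself, and we choose a fixed point.

On $[0,t_0]$ we now have
$$|\rho|+\kappa|\varepsilon|\le\big(\tfrac58+O(\eta)\big)\mu_0<\mu(t).$$
No event occurs in $(0,t_0]$, and the values stored at time zero are those that an event at $t_0$ would store. The motion therefore continues as the force-free solution of Step 1. The force that realizes it on $[0,t_0]$ is bounded. ∎

**Remark 2.** For a constant threshold, however small, Theorem 2 gives a free motion with
$$\mathcal N(T)\sim\tfrac38\big(\Gamma_m\lambda_m^2\mu^2/4\big)^{1/3}T^{4/3}.$$
The model structure is exact, and there is no disturbance or measurement noise. The drift is caused by holding the torque.

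### C. Attainable numbers of updates

The two preceding theorems cover all thresholds, and together they answer the question of Section II-C.

**Theorem 3.** *Fix admissible gains and network parameters. The following claims hold.*

1. *For every threshold there is a motion with $\mathcal N(T)/T\to\infty$. On this motion the inter-event times have infimum zero.*
2. *The estimates are bounded on every motion if and only if $\mu\in\mathcal L_2$.*
3. *Assume (9), and let $B:[1,\infty)\to(0,\infty)$ be nondecreasing. There is a threshold for which every motion has bounded estimates and $\mathcal N(T)=O(B(T))$ if and only if*
$$\int_1^\infty\frac{T}{B(T)^2}\,dT<\infty.\tag{22}$$
*Every such threshold also gives synchronization.*

*Proof.* If $\mu\notin\mathcal L_2$, Claim 1 follows from Theorem 2. If $\mu\in\mathcal L_2$, apply Claim 2 of Theorem 1 with
$$\phi(t)=\mu(t)\Big(\int_t^\infty\mu^2\Big)^{-1/4}.$$
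This function satisfies $\|\phi\|_2^2=2\|\mu\|_2$ and $\phi/\mu\to\infty$. It is bounded because $\int_t^\infty\mu^2\ge\mu(t)^2/(2\nu)$. Claim 2 follows from (8) and Theorem 2.

Suppose that a threshold has the property in Claim 3. Then $\mu\in\mathcal L_2$ by Claim 2, and Theorem 1 gives synchronization. Consider the bounded linear functionals
$$\phi\mapsto\frac1{B(T)}\int_0^T\frac\phi\mu,\qquad T\ge1,$$
on the Banach space $\mathcal L$. Claim 2 of Theorem 1, applied to $|\phi|$, shows that they are bounded at each $\phi$. By the uniform boundedness principle, their norms are bounded. Testing the functional at $2T$ on $\phi=T^{-1/2}\mathbf 1_{[T,2T]}$ gives $\sqrt T/\mu(T)\le cB(2T)$. Thus $T/B(2T)^2\le c\mu(T)^2$, and (22) follows.

Conversely, (22) and the monotonicity of $B$ imply $\sum_j4^jB(2^j)^{-2}<\infty$. Define
$$\mu(t)^2=\sum_{j\ge0}\frac{2^j}{B(2^j)^2}\exp(-2^{-j}t).$$
The series and its derivative converge uniformly, and sums of log-convex functions are log-convex. So $\mu$ is a threshold, and termwise integration gives $\mu\in\mathcal L_2$. The term with $2^j\le T<2^{j+1}$ shows that $\mu(T)\ge c\sqrt T/B(T)$. By Claim 1 of Theorem 1,
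$$\mathcal N(T)\le\|\phi\|_2\sqrt T/\mu(T)=O(B(T)).\qquad∎$$

**Remark 3.** Under (9), the threshold $\mu(t)=\epsilon(t+2)^{-1/2}\ln^{-c}(t+2)$ with $c>1/2$ gives bounded estimates, synchronization and $\mathcal N(T)=O(T\ln^cT)$. No threshold guarantees both bounded estimates and $\mathcal N(T)=O(T\sqrt{\ln T})$.

### D. Free motions with arbitrary data

The motion of Theorem 2 uses tuned initial data, including a large initial estimate, and tuned transmission instants. The next result gives no growth rate, but it holds for all initial data, transmission instants and delays.

**Theorem 4.** *Let all manipulators be rotors with the same admissible gains. Assume that $\alpha^2>\kappa$ and $\mu(\infty)>0$. For every $\bar\theta>0$ there is $\ell_0>0$ such that, if $\ell\le\ell_0$, every free motion satisfies at least one of the following.*

1. *$\limsup_{t\to\infty}\max_z|\hat\theta_z(t)|\ge\bar\theta$.*
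2. *There are finitely many events, and the last torque computed by each manipulator is exactly zero.*

*Proof.* Suppose that the first alternative fails. Below, $c$ depends only on $\bar\theta$, the gains, $N$ and $\mu$. The terms $O(1)$ are bounded in $T$ but may depend on the motion.

By (8), eventually $\dot{\mathcal V}_z\le-\bar\kappa\mathcal V_z+c$, so $\limsup|r|\le c$. Lemma 1 gives
$$\sup_{[0,T]}|\chi|\le O(1)+c\ell\sup_{[0,T]}|\chi|.$$
For small $\ell$, the state $\chi$ is therefore bounded. The same estimate for upper limits gives $\limsup|\chi|\le c$ and $\limsup|D|\le c\ell$. Hence, after some time $t_*$, we have $|D|\le c\ell$, and $\dot q$, $\dot r$ and $\frac d{dt}(Y_z\hat\theta_z)$ are bounded by $c$. By (6), the inter-event times after $t_*$ are at least some $\Delta>0$ that is independent of $\ell$ and of the motion.

We separate the effect of the network error. Let $\tilde x$ solve
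$$\ddot{\tilde x}+\alpha\dot{\tilde x}+(\beta L+\kappa I)\tilde x=\beta D$$
with zero data at $t_*$. This system is exponentially stable, so $\tilde x,\dot{\tilde x},\ddot{\tilde x}$ are bounded by $c\ell$. Put $y=\dot x-\dot{\tilde x}$ and $\bar v=\dot e+\dot{\tilde x}$. By (3),
$$\ddot y+\alpha\dot y+\beta Ly=\kappa\bar v,\qquad \dot q=\bar v+y,$$
and $y,\dot y$ are bounded. Take the inner product of the first equation with $\dot y$ and with $y$, and integrate over $[t_*,T]$. This gives
$$\int|\dot y|^2\le\frac{\kappa^2}{\alpha^2}\int|\bar v|^2+O(1),\qquad \kappa\int\langle\bar v,y\rangle\ge-\int|\dot y|^2-O(1).$$
Consequently,
$$\int\langle\bar v,\dot q\rangle\ge\Big(1-\frac\kappa{\alpha^2}\Big)\int|\bar v|^2-O(1).$$

The adaptation law reads $\dot{\hat\theta}_z=\Gamma\lambda\dot e_z(\dot q_z+\lambda e_z)$. Since $\hat\theta$ and $e$ are bounded, $\int\langle\dot e,\dot q\rangle=O(1)$. Each $\dot q_z$ is bounded by $c$ and is monotone between its events. Therefore
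$$\int\langle\bar v,\dot q\rangle=O(1)-\int\langle\tilde x,\ddot q\rangle\le c\ell\,\mathcal N(T)+O(1).$$
Combining these estimates, we obtain
$$\int_{t_*}^T\big(|\bar v|^2+|\dot y|^2\big)\le c\ell\,\mathcal N(T)+O(1).\tag{23}$$

Now let $t_k<t_{k+1}$ be consecutive events of manipulator $z$ after $t_*$. At an event, $\kappa|r_z|\le|\tau_z|+|Y_z\hat\theta_z|$. Also $|Y_z\hat\theta_z|\le c|\bar v_z|+c\ell$. So (6) implies
$$\mu(\infty)\le c\sum_{j=k}^{k+1}\big(|\bar v_z(t_j)|+|\tau_z(t_j)|\big)+c\ell .$$
On $[t_j,t_j+\Delta]$ we have
$$\bar v_z(t_j)+\tau_z(t_j)(t-t_j)=\bar v_z(t)+y_z(t)-y_z(t_j).$$
Taking $\mathcal L_2$ norms on this interval gives
$$\bar v_z(t_j)^2+\tau_z(t_j)^2\le c\int_{t_j}^{t_j+\Delta}\big(\bar v_z^2+\dot y_z^2\big).$$
For small $\ell$, summation over the events and (23) yield $\mathcal N(T)\le c\ell\,\mathcal N(T)+O(1)$. If $c\ell<1$, the number of events is finite. A nonzero last torque would then make $\dot q_z$ unbounded. ∎

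## IV. Discussion

The table lists the orders of growth for common thresholds. The upper bounds assume (9). The second row uses $\phi=(t+2)^{-1/2}/\ln(t+2)$ in Theorem 1, and the last two rows describe the motion of Theorem 2.

| Threshold | Estimates | Count reached by an example | Upper bound on the count |
|---|---|---|---|
| $\exp(-\nu t)$ | bounded | $\exp(\nu T)/T$ | $\exp(\nu T)$ |
| $(1+t)^{-p}$, $p>1/2$ | bounded | $T^{p+1/2}/\ln T$ | $T^{p+1/2}$ |
| $(1+t)^{-1/2}$ | $(\ln t)^{1/3}$ | $T(\ln T)^{1/3}$ | not determined |
| $(1+t)^{-p}$, $0\le p<1/2$ | $t^{(1-2p)/3}$ | $T^{(4-2p)/3}$ | not determined |

The two obstructions meet at the decay rate $t^{-1/2}$. A square-integrable threshold lets finite-energy forces produce a superlinear number of events. Any other threshold lets the controller produce them through its own adaptation.

The lower bounds concern the controller (5)–(6). They do not apply to designs with leakage or projection [9], or with an enforced waiting time [13], and we have not treated the event-triggered communication scheme of [1]. We do not know whether log-convexity, which enters mainly through (19), can be dropped. Condition (9) needs no bound on the derivatives of the delays, but we do not claim that it is weaker than the LMIs of [1]. Finally, if unbounded estimates are tolerated, we have proved that the worst-case count is superlinear but have not found its optimal order.

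## V. Conclusion

We have studied the event-triggered adaptive SMMS controller of [1] with nonincreasing log-convex thresholds. Its estimates are bounded on all motions exactly when the threshold is square integrable. Otherwise the triggering error can drive an estimate to infinity at a cube-root rate. No threshold in this class guarantees a uniform inter-event time. Under the damping condition, the update counts compatible with bounded estimates are exactly those that pass the test (22). The uniform bound sought in [1] therefore requires a change of design beyond the choice of such a threshold.
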